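# The Rate of the Augmented Lagrange Method as a Function of the Penalty Parameter: A Characterization without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho(c)$ be the worst-case asymptotic rate of the exact augmented Lagrangian method with constant penalty parameter $c$. We consider KKT points that satisfy the linear independence constraint qualification and the strong second-order sufficient condition, and at which the Hessian of the Lagrangian and the active constraint gradients are rational. Under strict complementarity, $\rho(c)$ is given by a known formula in the eigenvalues of the Hessian of the value function. We determine all the possibilities when strict complementarity is dropped. A positive function equals such a rate for all large $c$ if and only if, on some half-line, it is upper semicomputable and lies between two positive multiples of $1/c$. Each such function is realized exactly, for all large $c$ at once, by one rational quadratic program whose objective may be indefinite. Hence $c\rho(c)$ need not converge, a larger penalty can give a much worse rate, and the rate can be noncomputable for every large rational $c$.

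*Mathematics subject classification:* 90C30, 65K05, 03D78.

*Key words:* Nonlinear programming, Augmented Lagrangian method, Rate of convergence, Strict complementarity, Value function, Computability.

## 1. Introduction

This paper concerns the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^q$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Put $\Phi=(h,g)$, $y=(\mu,\lambda)$, $\mathcal K=\mathbb R^q\times\mathbb R^p_+$ and $L(x,y)=f(x)+y^\top\Phi(x)$.

The augmented Lagrangian method (ALM) is due to Hestenes [8], Powell [13] and, for inequality constraints, Rockafellar [16]. With $\Pi$ denoting Euclidean projection, it uses the function

$$L_c(x,y)=f(x)+\frac1{2c}\Big(\|\Pi_{\mathcal K}(y+c\Phi(x))\|^2-\|y\|^2\Big)$$

and proceeds as follows.

**Step 0.** Choose $y^0$ and penalty parameters $c_k>0$, and set $k=0$.

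**Step 1.** Let $x^{k+1}$ minimize $L_{c_k}(\cdot,y^k)$.

**Step 2.** Set $y^{k+1}=\Pi_{\mathcal K}(y^k+c_k\Phi(x^{k+1}))$, increase $k$ by one, and return to Step 1.

Fix a KKT pair $(\bar x,\bar y)$, let $c_k\equiv c$, and solve Step 1 exactly near $\bar x$. The worst-case $k$-step factor and the *rate* are

$$\rho_k(c)=\limsup_{y^0\to\bar y}\frac{\|y^k-\bar y\|}{\|y^0-\bar y\|},\qquad \rho(c)=\lim_{k\to\infty}\rho_k(c)^{1/k}. \tag{1.2}$$

The rate is well understood under the Jacobian uniqueness conditions, which consist of linear independence, second-order sufficiency and strict complementarity. Extending Bertsekas [1, Proposition 2.7], Zhang, Zhang and Wu [20, Theorem 4.2] bound the asymptotic ratio of the multiplier errors by

$$\max_i\left|\frac{\sigma_i}{c+\sigma_i}\right|, \tag{1.3}$$

where the $\sigma_i$ are the eigenvalues of the Hessian of the value function. This bound is the exact value of $\rho(c)$. Thus $\rho$ is eventually monotone, and $c\rho(c)$ tends to $\max_i|\sigma_i|$.

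Linear convergence does not require strict complementarity; see Conn, Gould and Toint [3], Contesse-Becker [4], and Ito and Kunisch [10]. Fernández and Solodov [6] obtained it from second-order sufficiency alone, and Rockafellar [17] and Hang and Sarabi [7] treated composite problems. These results bound the rate from above. They leave open what takes the place of the exact expression (1.3).

We answer this question under linear independence and strong second-order sufficiency. Theorem 4.1 shows that, for rational second-order data and large $c$, a nonzero rate function is subject to exactly two restrictions:

- it lies between two positive multiples of $1/c$;
- it is upper semicomputable, which means that strict upper bounds on it can be verified by an algorithm.

Every function with these properties is the rate of a single rational quadratic program for all large $c$. In particular, no computable formula can replace (1.3). Theorem 4.2 shows that the constant of superlinear convergence can be noncomputable too, however $c_k$ tends to infinity.

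In our examples every subproblem is strongly convex, and the method converges Q-linearly from every starting multiplier. The objective is strongly convex on the feasible set, but we allow it to be indefinite on the whole space, and there are many weakly active constraints. The results concern the worst-case rate (1.2). We make no claim about typical starting points or about objectives that are convex on the whole space.

The closest earlier results come from dynamical systems. Blondel, Bournez, Koiran and Tsitsiklis [2] proved that stability of continuous piecewise affine maps is undecidable, and Koiran [11] proved that their entropy is uncomputable. Hochman and Meyerovitch [9] identified the entropies of multidimensional shifts of finite type with the nonnegative upper semicomputable numbers. Lemma 4.1 adapts their scheme of spreading the digits of a density over dyadic scales while a machine rejects densities that are too large. We also use the Cantor-set coding of stacks, as in Siegelmann and Sontag [18].

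In those works the dynamics can be designed freely. Here the iteration is a gradient map, and its dependence on $c$ is dictated by the method. The main task is to build a simulation that remains exact for every large $c$.

Section 2 reduces the rate to a question about the value function, derives the necessary conditions, and describes a class of value functions. Section 3 makes the ALM simulate a register system, and Section 4 deduces the characterization.

## 2. Properties of the Value Function

Let $H=\nabla^2_{xx}L(\bar x,\bar y)$. Let the rows of $J_1$ be the gradients at $\bar x$ of all the $h_i$ and of those $g_i$ with $\bar\lambda_i>0$. Let the rows of $J_2$ be the gradients of those $g_i$ with $g_i(\bar x)=\bar\lambda_i=0$. Write $J$ for the matrix formed by both sets of rows.

**Definition 2.1.** *The KKT pair $(\bar x,\bar y)$ is called strongly regular if*

*(i) $J$ has full row rank;*

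*(ii) $d^\top Hd>0$ for every nonzero $d$ with $J_1d=0$.*

*It is called rational if $H$ and $J$ have rational entries.*

These are the conditions of Robinson [14]. Strict complementarity means that $J_2$ is empty, and in that case they are the Jacobian uniqueness conditions.

Assume strong regularity. By Debreu's lemma [5], there is an integer $\bar c\ge1$ with $H+\bar cJ_1^\top J_1\succ0$. For $c\ge\bar c$ and $(x,y)$ near $(\bar x,\bar y)$, the map $\nabla_xL_c(\cdot,y)$ is piecewise $C^1$, and its pieces have Jacobians $\succeq H+cJ_1^\top J_1-o(1)I$. Hence $L_c(\cdot,y)$ is strongly convex on a small ball about $\bar x$. Step 1 is understood on that ball.

The *tangent program* and its value function are

$$P(u)=\min\Big\{\tfrac12d^\top Hd:\ J_1d+u_1=0,\ J_2d+u_2\le0\Big\}. \tag{2.1}$$

Let $T_c$ be the map $y^k\mapsto y^{k+1}$ of the ALM for (2.1) with $u=0$. For $c\ge\bar c$, its subproblems are strongly convex on the whole space. The following relation between $T_c$ and $P$ is classical; compare [1].

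**Lemma 2.1.** *The function $P$ is $C^1$, and $\nabla P$ is positively homogeneous and Lipschitz continuous, say with constant $\ell$. For $c\ge\bar c$,*

$$y^+=T_c(y)\iff y^+=\nabla P\big((y-y^+)/c\big). \tag{2.2}$$

*For $c\ge\max\{\bar c,2\ell\}$, the map $T_c$ is positively homogeneous and $(2\ell/c)$-Lipschitz, and $T_c(y)$ is continuous in $(c,y)$.*

*Proof.* The function $P(u)+\frac{\bar c}2\|u_1\|^2$ is the value function of the strongly convex program obtained by replacing $H$ with $H+\bar cJ_1^\top J_1$. By (i), that program is always feasible and has a unique multiplier. Its value function is therefore convex and $C^1$. It follows that (2.1) has a unique KKT pair, with multiplier $\nabla P(u)$. The graph of $\nabla P$ is a finite union of polyhedral cones, so $\nabla P$ is piecewise linear and Lipschitz.

Let $\mathcal K'$ be the multiplier cone of (2.1). One ALM step is described by

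$$Hd+J^\top y^+=0,\qquad y^+=\Pi_{\mathcal K'}(y+cJd).$$

These are the KKT conditions of (2.1) for $u=(y-y^+)/c$, which proves (2.2). For $c\ge2\ell$, the right side of the equation in (2.2) is a contraction in $y^+$ with constant at most $1/2$. The remaining assertions follow. □

From now on we take $\bar c\ge2\ell$. The next result identifies the rate with the worst root convergence factor of the tangent program. Its last equality is a known property of homogeneous maps; see Mallet-Paret and Nussbaum [12].

**Proposition 2.1.** *For $c\ge\bar c$ we have $\rho_k(c)=\max_{\|y\|\le1}\|T_c^k(y)\|$ and*

$$\rho(c)=\inf_{k\ge1}\rho_k(c)^{1/k}=\sup_y\,\limsup_{k\to\infty}\|T_c^k(y)\|^{1/k}. \tag{2.3}$$

*Proof.* Near $(\bar x,\bar y)$, inactive constraints do not affect Step 1 and receive the multiplier zero in Step 2. We may omit them. Taylor expansion then gives

$$\nabla_xL_c(\bar x+d,\bar y+y)=Hd+J^\top\Pi_{\mathcal K'}(y+cJd)+o(\|d\|+\|y\|).$$

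The leading part is strongly monotone in $d$. Hence one ALM step sends $\bar y+y$ to $\bar y+T_c(y)+o(\|y\|)$. Since $T_c$ is Lipschitz and homogeneous, iteration gives the formula for $\rho_k$. The sequence $\rho_k$ is thus submultiplicative, which gives the first equality in (2.3).

The supremum in (2.3) is clearly at most $\rho(c)$. Suppose that it is less than $r$. Every unit vector $y$ then has an index $k\ge1$ with $\|T_c^k(y)\|<r^k$. By compactness these indices can be chosen bounded. Concatenating such blocks of steps gives $\rho_k(c)=O(r^k)$, so $\rho(c)\le r$. □

Under strict complementarity, $P$ is quadratic and $T_c=(cI+\nabla^2P)^{-1}\nabla^2P$. Linearizing the KKT system shows that $\nabla^2P$ is the block of the Hessian of the value function of (1.1) that belongs to the active constraints. This recovers (1.3).

**Definition 2.2.** *A real function $\varphi$ on an interval $I$ is upper semicomputable if there is an algorithm which, given access to arbitrarily accurate rational approximations of $c\in I$ and $t\in\mathbb R$, halts if and only if $\varphi(c)<t$. A number is upper semicomputable if the corresponding constant function is.*

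Every computable continuous function has this property.

**Proposition 2.2.** *At a strongly regular KKT pair, either $\rho(c)=0$ for all $c\ge\bar c$, or $c\rho(c)$ lies between two positive constants on $[\bar c,\infty)$. If the pair is rational, then $\rho$ is upper semicomputable on $[\bar c,\infty)$.*

*Proof.* Lemma 2.1 gives $\rho(c)\le2\ell/c$. If $P\equiv0$, then $\rho\equiv0$. Otherwise we claim that $\nabla P(u)=\sigma u$ for some $u\ne0$ and $\sigma\ne0$. This is clear when $J_2$ is empty, because $P$ is then quadratic. When $J_2$ is nonempty, (ii) gives $P(0,u_2)>0$ for $u_2>0$, and we take a maximizer of $P$ on the unit sphere.

By (2.2), $T_c((c+\sigma)u)=\sigma u$. Either $\sigma>0$ or $T_c$ is linear, so this relation can be iterated. Hence $\rho(c)\ge|\sigma|/(c+\sigma)$.

For the last assertion, note that each $\rho_k$ is continuous and is semialgebraic over $\mathbb Q$, with a description computable from $k$. By (2.3), $\rho(c)<t$ holds exactly when there are an index $k$ and an open rational box around $(c,t)$ such that $t'>0$ and $\rho_k(c')<(t')^k$ at all points $(c',t')$ of the box with $c'\ge\bar c$. For a given $k$ and box, this is decidable by Tarski's theorem [19]. It remains to search through all indices and boxes. □

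For the converse we need a supply of value functions. Let $\mathcal P$ be the class of functions

$$P(\mu,\lambda)=\tfrac12\mu^\top Q\mu+\max_{\pi\ge0}\Big\{\pi^\top(W\mu+D\lambda)-\tfrac12\pi^\top N\pi\Big\},$$

where all matrices are rational, $Q$ is symmetric, $N\succ0$, and $D$ is a positive diagonal matrix. A sum of such functions with a common variable $\mu$ and disjoint groups of variables $\lambda$ is again in $\mathcal P$.

**Lemma 2.2.** *Every $P\in\mathcal P$ is the value function of a rational quadratic program that is strongly regular at the origin and is its own tangent program.*

*Proof.* Take

$$\min\ \tfrac12x^\top Qx+\tfrac12\tilde x^\top N^{-1}\tilde x\quad\text{s.t.}\quad -x=0,\quad D^{-1}(Wx-\tilde x)\le0. \tag{2.4}$$

The origin is a KKT point with zero multipliers. The constraint Jacobian is invertible, and the objective is positive definite on $\{x=0\}$. Under the perturbation $(\mu,\lambda)$, the constraints become $x=\mu$ and $\tilde x\ge W\mu+D\lambda$. Duality for the convex minimization in $\tilde x$ gives the value $P(\mu,\lambda)$. □

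The next lemma provides a switch. When it is on, it transmits a small signal exactly, and when it is off, it transmits nothing.

**Lemma 2.3.** *Let $\theta>0$ be rational and $\mathcal C=\{(a,b):|b|\le\theta a\}$. For rational linear forms $a^0,b^0$ and scalar variables $\lambda',\lambda''$, put*

$$a=a^0(\mu)+\theta(\lambda'+\lambda''),\qquad b=b^0(\mu)+\lambda'-\lambda'',\qquad(\hat a,\hat b)=\Pi_{\mathcal C}(a,b).$$

*Then $\frac12(\hat a^2+\hat b^2)$ belongs to $\mathcal P$ and has gradient $\hat a\nabla a+\hat b\nabla b$. Moreover:*

*(a) $0\le\hat a\le|a|+\theta|b|$ and $|\hat b|\le\theta\hat a$;*

*(b) $\hat a=\hat b=0$ if $a\le-\theta|b|$;*

*(c) $\hat b=b$ if $|b|\le\theta a$.*

*Proof.* Parametrize $\mathcal C$ by $(\pi'+\pi'',\theta(\pi'-\pi''))$ with $\pi',\pi''\ge0$. The function is then the maximum of

$$\pi'(a+\theta b)+\pi''(a-\theta b)-\tfrac12(\pi'+\pi'')^2-\tfrac{\theta^2}2(\pi'-\pi'')^2.$$

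This has the required form, with $Q=0$ and $D=2\theta I$. The gradient formula is standard. Part (a) follows from $\hat a^2+\hat b^2=\hat aa+\hat bb$. In (b) the point lies in the polar cone of $\mathcal C$, and in (c) it lies in $\mathcal C$. □

**Lemma 2.4.** *Let $\Psi(w)$ be positively homogeneous of degree two and $C^2$ away from the origin. For every $\nu'>0$ there is $P_0\in\mathcal P$ such that*

$$\|\nabla P_0(w,\lambda)-(\nabla\Psi(w),0)\|\le\nu'\|(w,\lambda)\|\quad\text{for all }(w,\lambda).$$

*Proof.* For a large integer $K$, the function $\Psi_K=\Psi+\frac K2\|\cdot\|^2$ is convex and nonnegative. Hence $\sqrt{2\Psi_K}$ is the support function of a compact convex set. Let the rows $W_i$ of $W$ form a finite rational set that approximates this set in Hausdorff distance, and let $N=\mathbf 1\mathbf 1^\top+\tau I$ with rational $\tau>0$.

The differentiable convex function $\max_{\pi\ge0}\{\pi^\top Ww-\frac12\pi^\top N\pi\}$ lies between $\frac1{2(1+\tau)}[\max_iW_iw]_+^2$ and $\frac12[\max_iW_iw]_+^2$. It therefore tends to $\Psi_K$ as the approximation improves and $\tau\to0$.

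When differentiable convex functions converge pointwise to a differentiable convex function, their gradients converge uniformly on compact sets [15, Theorem 25.7]. With $Q=-KI$, we can thus fix $W$ and $N$ so that the assertion holds with $\nu'/2$ for $D=0$. The maximizer $\pi$ is a homogeneous Lipschitz function of $Ww+D\lambda$. So $D=\kappa I$ with a small rational $\kappa>0$ completes the construction. □

## 3. The Rate of the Augmented Lagrange Method and Register Systems

This section transfers the growth of a simple kind of machine to the multipliers of the ALM.

**Definition 3.1.** *A register system with $l$ registers is a finite directed graph without multiple edges, in which each state has at most two outgoing edges. Each edge $e$ carries a rational gain $\gamma_e>0$, a rational affine map $F_e:\mathbb R^l\times\mathbb R\to\mathbb R^l$, and a guard $G_e$.*

*If a state has one outgoing edge, its guard is $[0,1]^l$. If it has two, their guards are the parts of $[0,1]^l$ where $\xi_j\le1/3$ and where $\xi_j\ge2/3$, for some $j$ depending on the state.*

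A *run* with parameters $(\delta_k)$ is an infinite path $e_0,e_1,\dots$ together with points $\xi^k\in G_{e_k}$ such that $\xi^{k+1}=F_{e_k}(\xi^k,\delta_k)$. A *loose run* may begin at any index $k_0$, and requires only that $\xi^k$ be within $1/10$ of $G_{e_k}$ in the maximum norm. The *growth* of either is

$$\limsup_{k\to\infty}\Big(\prod_{i<k}\gamma_{e_i}\Big)^{1/k},$$

the product being taken over the indices of the run. Let $\Gamma$ and $\Gamma^+$ be the suprema of the growth over runs and over loose runs, respectively.

Define rational matrices $A_e$ and $B_e$ by

$$(A_e+\delta B_e)(1,\xi)=\gamma_e\big(1,F_e(\xi,\delta)\big). \tag{3.1}$$

In the following theorem, it is important that the correction factor $\Delta$ does not depend on the size of the graph.

**Theorem 3.1.** *Let the integer $R\ge1$ bound the spectral norms of all $A_e$ and $B_e$. Put*

$$M=100R^2,\qquad\Delta(\delta)=(1+M\delta)(1+2M\delta).$$

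*There are a program (2.4) and a number $c^*$ with the following property. If $c_k\ge c^*$ for all $k$, and the system has a run with parameters $\delta_k=1/c_k$, then the ALM satisfies*

$$\Gamma\ \le\ \sup_{y^0}\,\limsup_{k\to\infty}\Big(\|y^k\|\prod_{i<k}c_i\Delta(\delta_i)\Big)^{1/k}\ \le\ \Gamma^+. \tag{3.2}$$

*Proof.* Replace the states by pairs (state, time modulo 3). This changes neither $\Gamma$ nor $\Gamma^+$. Along any path $r\to s\to s'$, the three states are now distinct, and $s'$ is not a successor of $r$.

Put $\underline\gamma=\min_e\gamma_e$ and $\eta=\underline\gamma/10$. We use positive parameters

$$\theta,\quad\epsilon,\quad\nu,\quad\zeta,\quad\nu',\quad1/c^*.$$

They are chosen in this order, each sufficiently small in terms of the preceding ones. In particular, $\theta$ is rational and $\nu'\le\nu\le\epsilon\le\theta^3$. Constants in $O(\cdot)$ depend only on the system and on $M$.

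The value function will be $P=P_0+P_1$. The part $P_1$ updates the registers exactly. The part $P_0$ selects the next state, and only needs to be approximately right.

*Step 1: the function $P_1$.* The primal variables play no further role, so we reuse the letter $x$. The vector $\mu$ consists of:

- a control vector $w=(z_*,(z_s),(v_s))$, where $z_*,z_s\in\mathbb R$ and $v_s\in\mathbb R^{1+l}$;
- a register block $x_s\in\mathbb R^{1+l}$ and an auxiliary block $t_s$ for each state $s$.

The entries of $x_s$ and $v_s$ are indexed by $0,\dots,l$. The largest $z_s$ will indicate the current state, and $v_s$ will be an approximate copy of $x_s$ that $P_0$ can read. The coordinate $z_*$ will dominate on orbits that have ceased to follow the system.

Set $A_e^1=B_e/M-A_e$ and $A_e^2=2A_e-B_e/M$. These matrices have norm at most $3R$, and

$$\frac{A_e^1}{1+M\delta}+\frac{A_e^2}{1+2M\delta}=\frac{A_e+\delta B_e}{\Delta(\delta)}. \tag{3.3}$$

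Let $I_s$ be the set of indices $\iota=(s,j,i,\mathrm x)$ and $\iota=(s,j,i,\mathrm v)$ with $j\in\{1,2\}$ and $0\le i\le l$. Each index has its own variables $\lambda'_\iota,\lambda''_\iota$. For an index of type $\mathrm x$, define

$$
\begin{aligned}
a_\iota&=\theta\,(z_s-z_*+\lambda'_\iota+\lambda''_\iota),\\
b_\iota&=x_{s,i}+\sum_{e=(s,s')}\big[(A_e^j)^\top x_{s'}\big]_i+\lambda'_\iota-\lambda''_\iota+\tau_\iota^\top t_s .
\end{aligned}
$$

For type $\mathrm v$, use the same formulas with $v_{s'}$ in place of $x_{s'}$.

The vectors $\tau_\iota$ are chosen as follows. Without the terms $\tau_\iota^\top t_s$, the Gram matrix of the vectors $\nabla b_\iota$, $\iota\in I_s$, has norm at most $4(1+18R^2)+2\le M$. Subtracting it from the diagonal matrix with entries $jM$ leaves a rational positive semidefinite matrix. Such a matrix is the Gram matrix of rational vectors, by the $LDL^\top$ factorization and because nonnegative rationals are sums of rational squares. Take these vectors as the $\tau_\iota$. Then, for $\iota,\iota'\in I_s$,

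$$\langle\nabla b_\iota,\nabla b_{\iota'}\rangle=\begin{cases}jM,&\iota=\iota',\\0,&\iota\ne\iota',\end{cases}\qquad\langle\nabla b_\iota,\nabla a_{\iota'}\rangle=0. \tag{3.4}$$

Let $P_1=\frac12\sum_\iota(\hat a_\iota^2+\hat b_\iota^2)$. By Lemma 2.3, $P_1\in\mathcal P$, and for all $y$

$$\nabla P_1(y)=\sum_\iota\big(\hat a_\iota\nabla a_\iota+\hat b_\iota\nabla b_\iota\big)=O(\theta^2\|y\|). \tag{3.5}$$

*Step 2: the function $P_0$.* Define a norm $\mathcal N$ on control vectors by

$$\sum_i\big[2|w_i|/\mathcal N(w)-1\big]_+^3=1\qquad(w\neq0).$$

It is $C^2$ away from the origin and satisfies

$$\|w\|_\infty\le\mathcal N(w)\le2\|w\|_\infty,\qquad|\partial_i\mathcal N|\le1,\qquad w_i\,\partial_i\mathcal N\ge0.$$

It equals $|w_i|$ whenever all other coordinates have modulus at most $|w_i|/2$.

For $e=(s,s')$, let $U_e$ be the open cone of all $w$ such that:

- $z_s>0$, and all other coordinates have modulus less than $z_s/2$;
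- $|v_{s,0}/(\epsilon z_s)-1|<1/2$;
- $(v_{s,1},\dots,v_{s,l})/v_{s,0}$ is at distance less than $1/20$ from $G_e$ in the maximum norm.

These cones are pairwise disjoint. Define $V_e\subset U_e$ in the same way, with the bounds $z_s/4$, $1/4$ and $1/40$.

Let $\chi_e$ be a smooth function of $w\ne0$, homogeneous of degree zero, with values in $[0,1]$, equal to $1$ on $V_e$ and supported in $U_e$. Let $\omega:\mathbb R\to\mathbb R$ be smooth, with $\omega(t)=t$ for $|t|\le1$, $0\le\omega'\le1$, and $\omega'(t)=0$ for $|t|\ge2$. Put

$$\Psi(w)=\eta z_*\mathcal N(w)+\sum_{e=(s,s')}\frac{\gamma_e}{\epsilon}\,v_{s,0}\,\chi_e(w)\,\zeta z_s\,\omega\Big(\frac{z_{s'}}{\zeta z_s}\Big).$$

On the open set $V_e\cap\{|z_{s'}|<\zeta z_s\}$, this reduces to

$$\Psi(w)=\eta z_*z_s+\gamma_ev_{s,0}z_{s'}/\epsilon. \tag{3.6}$$

Write $\mathbf e_*$ and $\mathbf e_s$ for the unit vectors of the coordinates $z_*$ and $z_s$. Since $\omega(t)$ and $t\omega'(t)$ are bounded, the gradient of the term of the edge $e$ is

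$$\varkappa\,\mathbf e_{s'},\qquad\varkappa=\frac{\gamma_e}\epsilon v_{s,0}\,\chi_e(w)\,\omega'\Big(\frac{z_{s'}}{\zeta z_s}\Big),$$

up to an error of at most $C_\epsilon\zeta\|w\|$, where $C_\epsilon$ is independent of $\zeta$. Take $\zeta\le\nu/C_\epsilon$. On $U_e$ we have $0\le\varkappa\le2\gamma_ez_s$.

Let $P_0$ be given by Lemma 2.4, with its own variables $\lambda$. Let (2.4) be the program with value function $P=P_0+P_1$. Let $\ell\ge1$ be a Lipschitz constant for both $\nabla P$ and $\nabla P_0$. Take $c^*\ge\max\{\bar c,2\ell^2/\nu'\}$, so large that $\Delta(1/c^*)\le2$.

For the rest of the proof, write $y^k$ for the ALM iterate multiplied by $c_0\cdots c_{k-1}$. Lemma 2.1 gives

$$y^{k+1}=\nabla P(u^k),\qquad u^k=y^k-\delta_ky^{k+1},\qquad\|u^k-y^k\|\le\frac{\nu'}\ell\|y^k\|. \tag{3.7}$$

Dropping the index $k$ and marking the next iterate by $+$, we obtain

$$
\begin{aligned}
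y^+&=\nabla\Psi(w)+\nabla P_1(u)+O(\nu'\|y\|)\\
&=\eta\mathcal N(w)\mathbf e_*+\eta z_*\nabla\mathcal N(w)+\varkappa\,\mathbf e_{s'}+\nabla P_1(u)+O(\nu\|y\|).
\end{aligned}\tag{3.8}
$$

The term $\varkappa\,\mathbf e_{s'}$ is present only when $w\in U_{(s,s')}$. By (3.5), the last two terms together are $O(\theta^2\|y\|)$.

*Step 3: orbits that do not stay in the cones $U_e$.* Let $\mathcal D=\{y\ne0:\mathcal N(w)\ge\theta\|y\|\}$. If $y\notin\mathcal D$, then (3.8) gives $\|y^+\|=O(\theta\|y\|)$.

If $y\in\mathcal D$, the last two terms of (3.8) are $O(\theta\mathcal N(w))$. Hence

$$z_*^+\ge(\eta-O(\theta))\,\mathcal N(w),\qquad\|y^+\|=O(\mathcal N(w)),$$

and so $y^+\in\mathcal D$.

Suppose in addition that $w$ lies in no $U_e$. Then $z_s^+\le(\eta+O(\theta))\mathcal N(w)<2z_*^+$ for all $s$, so $w^+$ lies in no $U_e$ either. Also $\mathcal N(w^+)\le5\eta\mathcal N(w)$.

Thus $\limsup\|y^k\|^{1/k}\le5\eta$, unless $y^k\in\mathcal D$ and $w^k\in\bigcup_eU_e$ for all large $k$. Since $\Delta\le2$, an orbit of the first kind contributes at most $10\eta=\underline\gamma\le\Gamma^+$ to (3.2).

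*Step 4: orbits that stay in the cones.* Suppose that $y^k\in\mathcal D$ and $w^k\in U_{e_k}$ on an interval of indices. At time $k$, write $e_k=(s,s')$, and let $z=z^k$ be the coordinate $z_s$ of $y^k$. Consider three properties:

- $(\mathrm A_k)$: $\|y^k\|=O(z)$, and $\hat a_\iota=\hat b_\iota=0$ at $u^k$ for all $\iota\notin I_s$.
- $(\mathrm B_k)$: In $y^k$, the block $t_s$ and all $\lambda'_\iota,\lambda''_\iota$ with $\iota\in I_s$ vanish. For each successor $r$ of $s$, we have $x_r=0$ and $v_r=O(\nu z)$.
- $(\mathrm C_k)$: In $y^k$, we have $x_s=v_s+O(\nu z)$.

We show that these hold after one, two and three steps, respectively. The derivation of each uses only the properties listed before it, so the constants do not accumulate with $k$.

First, $\mathcal N=z_s$ near $w^k$, and (3.8) becomes

$$y^+=\eta z\,\mathbf e_*+\eta z_*\mathbf e_s+\varkappa\,\mathbf e_{s'}+O(\theta z),\qquad|z_*|<z/2.$$

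So $z_r^+\le(\eta/2+O(\theta))z$ for every state $r\ne s'$, while $z_*^+=(\eta+O(\theta))z$. This forces $e_{k+1}$ to start at $s'$. It also gives $z^{k+1}>2z_*^+\ge\eta z$, and hence $\|y^{k+1}\|=O(z^{k+1})$. For $\iota\notin I_{s'}$, the same expansion and (3.7) give

$$a_\iota(u^{k+1})\le-\theta\eta z/3,\qquad b_\iota(u^{k+1})=O(\theta z).$$

Lemma 2.3(b) now yields $(\mathrm A_{k+1})$.

Next assume $(\mathrm A_k)$. Then $\nabla P_1(u^k)$ involves only $z_*$, $z_s$, $x_s$, $t_s$, the variables $\lambda'_\iota,\lambda''_\iota$ with $\iota\in I_s$, and the blocks $x_r,v_r$ of the successors $r$ of $s$. By the grading modulo 3, none of these is named in $(\mathrm B_{k+1})$. The function $P_0$ does not depend on the variables $x,t,\lambda',\lambda''$ at all. By (3.8), it contributes $O(\nu z)$ to each block $v_r$. This proves $(\mathrm B_{k+1})$.

Now assume $(\mathrm A_k)$ and $(\mathrm B_k)$. For $\iota\in I_s$ of either type,

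$$a_\iota(u^k)=\theta(z-z_*)+O(\nu z),\qquad b_\iota(u^k)=x_{s,i}+O(\nu z). \tag{3.9}$$

Collect the numbers $\hat b_\iota$, for $i=0,\dots,l$, into vectors $\hat b^{j,\mathrm x}$ and $\hat b^{j,\mathrm v}$. Then

$$x_{s'}^+=\sum_jA_{e_k}^j\hat b^{j,\mathrm x},\qquad v_{s'}^+=\sum_jA_{e_k}^j\hat b^{j,\mathrm v}+O(\nu z).$$

Since $\Pi_{\mathcal C}$ is nonexpansive, (3.9) implies

$$v_{s'}^+=x_{s'}^++O(\nu z), \tag{3.10}$$

which gives $(\mathrm C_{k+1})$.

Finally, assume all three properties at time $k$. Since $w^k\in U_{e_k}$, we have $v_s=O(\epsilon z)$, and hence $x_s=O(\epsilon z)$. As $\epsilon\le\theta^3$, (3.9) shows that $|b_\iota|\le\theta a_\iota$ at $u^k$ for $\iota\in I_s$. Lemma 2.3(c) gives

$$\hat b_\iota=b_\iota(u^k)=b_\iota(y^k)-\delta_k\langle\nabla b_\iota,y^{k+1}\rangle.$$

Let $\iota$ be of type $\mathrm x$. Then $b_\iota(y^k)=x_{s,i}$ exactly, by $(\mathrm B_k)$. The vector $\nabla b_\iota$ is orthogonal to $\nabla P_0(u^k)$, because they involve different variables. By $(\mathrm A_k)$ and (3.4), the inner product above equals $jM\hat b_\iota$. Therefore $\hat b^{j,\mathrm x}=x_s/(1+jM\delta_k)$, and (3.3) yields the exact identity

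$$x_{s'}^+=\frac{(A_{e_k}+\delta_kB_{e_k})\,x_s}{\Delta(\delta_k)}. \tag{3.11}$$

Now let the orbit stay in the cones for all large $k$, and write $x_s=x_{s,0}(1,\xi^k)$ at time $k$. Since $\nu$ is small in terms of $\epsilon$, property $(\mathrm C_k)$ shows that $\xi^k$ is within $1/10$ of $G_{e_k}$. Together with $(\mathrm A_k)$, it also shows that $x_{s,0}$ lies between two fixed positive multiples of $\|y^k\|$.

By (3.1) and (3.11), the pairs $(e_k,\xi^k)$ form a loose run, and $x_{s,0}$ is multiplied by $\gamma_{e_k}/\Delta(\delta_k)$ at each step. With Step 3, this proves the upper bound in (3.2).

*Step 5: every run is followed by an orbit.* Let $(e_k,\xi^k)$ be a run, with $e_k=(s_k,s_{k+1})$. Define $y^0\in\mathcal D$ by

$$z_{s_0}=1,\qquad z_*=1/8,\qquad x_{s_0}=v_{s_0}=\epsilon(1,\xi^0),$$

with all other coordinates zero. For $\iota\notin I_{s_0}$ we have $a_\iota(y^0)=-\theta/8$ and $b_\iota(y^0)=O(\epsilon)$. So $(\mathrm A_0)$ holds, and $(\mathrm B_0)$ and $(\mathrm C_0)$ are immediate.

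We prove by induction that

$$w^k\in V_{e_k},\qquad|z^k_{s_{k+1}}|<\zeta z^k,\qquad x^k_{s_k}\text{ is a positive multiple of }(1,\xi^k).$$

Suppose that this holds up to time $k$. Step 4 gives $(\mathrm A_k)$, $(\mathrm B_k)$ and $(\mathrm C_k)$. Hence (3.10) and (3.11) hold, since their proofs used no assumption on $w^{k+1}$. Identity (3.11) gives the third assertion at time $k+1$.

Write $s,s',s''$ for $s_k,s_{k+1},s_{k+2}$. By $(\mathrm A_k)$, the vector $\nabla P_1(u^k)$ has no component along $\mathbf e_{s'}$ or $\mathbf e_{s''}$. So (3.6) and the first line of (3.8) give

$$z_{s'}^+=\gamma_{e_k}v_{s,0}/\epsilon+O(\nu'z)\ge\tfrac12\underline\gamma z,\qquad z_{s''}^+=O(\nu'z).$$

Since $\nu'$ is small in terms of $\zeta$, the second assertion follows.

By (3.8), all coordinates of $w^+$ other than $z_{s'}^+$ have modulus at most $(\eta+O(\theta))z<z_{s'}^+/4$. From $(\mathrm C_k)$, (3.10), (3.11) and $\Delta(\delta_k)=1+O(\nu)$, we get

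$$v_{s'}^+=\epsilon z_{s'}^+(1,\xi^{k+1})+O(\nu z).$$

As $\xi^{k+1}\in G_{e_{k+1}}$, this shows that $w^+\in V_{e_{k+1}}$, and the induction is complete.

By (3.11), the contribution of this orbit to (3.2) equals the growth of the run. This proves the lower bound. □

## 4. Characterization of the Convergence Rate of Multipliers

It remains to design a register system whose growth is a prescribed function of a constant parameter $\delta$.

**Lemma 4.1.** *Let $0<\delta_0\le1$, and let $\psi:(0,\delta_0]\to[0,1]$ be upper semicomputable. There is a register system with eight registers and a set of marked edges, in which all coefficients of the maps $F_e$ have modulus at most $3$, such that for every constant parameter $\delta\in(0,\delta_0]$:*

*(a) in every loose run, the marked edges have upper density at most $\psi(\delta)/10$;*

*(b) in some run, they have upper density equal to $\psi(\delta)/10$.*

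*Proof.* We associate an infinite binary word with each real number $\xi$. Its first bit $d$ is $0$ if $\xi<1/2$ and $1$ otherwise, and the remaining bits form the word of $3\xi-2d$. A register can then serve as a stack:

- To *pop* is to branch on the guards $\xi\le1/3$ (bit $d=0$) and $\xi\ge2/3$ (bit $d=1$), and to replace $\xi$ by $3\xi-2d$.
- To *push* the bit $d$ is to replace $\xi$ by $(\xi+2d)/3$.

In a loose run all registers lie in $[-1/10,11/10]$. Since $1/3+1/10<1/2$, a pop reads and removes the first bit of the word, and a push prepends $d$. On the middle-thirds Cantor set these operations satisfy the guards exactly, and every word occurs there. The word of $0$ is $00\cdots$.

Read a word $a_1d_1a_2d_2\cdots$ as the pair of numbers $a=\sum_ia_i2^{-i}$ and $d=\sum_id_i2^{-i}$. By Definition 2.2, there is a Turing machine which reads this word and, when $d\in(0,\delta_0]$, halts exactly if $\psi(d)<a$. We implement it with an input stack $\mathsf I$ and two initially zero stacks $\mathsf S,\mathsf T$ for the halves of its work tape. Each step of this *verifier* is one push or one pop.

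The other registers are four stacks $\mathsf O,\mathsf W,\mathsf V,\mathsf N$ and a real number $\mathsf R$. Each execution of a line of the following program is one edge.

1. Set $\mathsf V$ and $\mathsf I$ equal to $\mathsf W$, set $\mathsf S,\mathsf T,\mathsf N$ to $0$, set $\mathsf R=\delta$, and restart the verifier.
2. Pop $\mathsf O$. If the bit is $0$, go to line 6.
3. Pop $\mathsf V$.
4. Pop a bit $d'$ from $\mathsf V$, replace $\mathsf R$ by $2\mathsf R-d'$, and push $1$ on $\mathsf N$.
5. Perform one step of the verifier and go to line 2. If the verifier has halted, there is no outgoing edge.
6. Pop $\mathsf V$. This edge is marked if the bit is $1$.
7. Push $1$ on $\mathsf O$.
8. Pop $\mathsf N$. If the bit is $1$, push $0$ on $\mathsf O$ and repeat line 8. Otherwise go to line 1.

A state records the line, the state of the verifier and the last bit popped. Thus there are no multiple edges.

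Call the passage from line 1 back to line 1 a *round*. The word $a_1d_1a_2d_2\cdots$ of $\mathsf W$ never changes. Suppose that a complete round starts with the word of $\mathsf O$ beginning with $1^j0$. The round then has the following properties:

- it has $5(j+1)$ edges, of which $a_{j+1}$ are marked;
- it performs the first $j$ steps of the verifier;
- it reaches the value $\mathsf R=2^j\big(\delta-\sum_{i\le j}d_i2^{-i}\big)$;
- it replaces the prefix $1^j0$ of $\mathsf O$ by $0^j1$.

The last operation adds one to a binary counter. So each value $j$ occurs exactly once in any $2^{j+1}$ consecutive rounds.

To prove (a), we may assume that the loose run has infinitely many marked edges. It then contains infinitely many complete rounds, and every $j$ occurs. Boundedness of $\mathsf R$ forces $d=\delta$. The verifier never halts, so $a\le\psi(\delta)$.

The frequencies $2^{-j-1}$ sum to one. Hence the average number of marks per round tends to $\sum_ja_{j+1}2^{-j-1}=a$. The lower limit of the average length of a round is at least $\sum_j5(j+1)2^{-j-1}=10$. Since a round has at most one mark, (a) follows.

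For (b), take $\mathsf W$ in the Cantor set with $a=\psi(\delta)$ and $d=\delta$. Start at line 1 with all other registers zero. The stacks stay in the Cantor set, $\mathsf R$ stays in $[0,1]$, and the verifier never halts. So we obtain a run. The sum of the values $j$ over its first $r$ rounds is $\sum_{i\ge1}\lfloor r/2^i\rfloor\le r$. These rounds thus have at most $10r$ edges, and they contain $(a+o(1))r$ marks. Together with (a), this proves (b). □

We can now prove the main result.

**Theorem 4.1.** *For a function $\varphi:[1,\infty)\to(0,\infty)$, the following statements are equivalent.*

*(i) Some problem (1.1) has a rational, strongly regular KKT pair at which $\rho(c)=\varphi(c)$ for all sufficiently large $c$.*

*(ii) Some quadratic program (2.4) with rational coefficients has $\rho(c)=\varphi(c)$ for all sufficiently large $c$.*

*(iii) On some half-line $[c_0,\infty)$, the function $\varphi$ is upper semicomputable and $c\varphi(c)$ lies between two positive constants.*

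*Proof.* Lemma 2.2 shows that (ii) implies (i), and Proposition 2.2 shows that (i) implies (iii).

Assume (iii), and choose rationals with $0<\alpha\le c\varphi(c)\le\alpha'$ on $[c_0,\infty)$. Put

$$\Lambda=2\alpha'/\alpha,\qquad R=\lceil27\alpha\Lambda^{10}\rceil,$$

and define $M$ and $\Delta$ as in Theorem 3.1. These quantities are fixed before the register system is chosen.

Take $\delta_0\in(0,1/c_0]$ with $\Delta(\delta_0)\le2$, and set

$$\psi(\delta)=\log_\Lambda\frac{\Delta(\delta)\,\varphi(1/\delta)}{\alpha\,\delta},\qquad0<\delta\le\delta_0.$$

Then $0\le\psi\le1$. The inequality $\psi(\delta)<t$ is equivalent to $\varphi(1/\delta)<\alpha\delta\Lambda^t/\Delta(\delta)$, so $\psi$ is upper semicomputable.

Take the system of Lemma 4.1. Give unmarked edges the gain $\alpha$ and marked edges the gain $\alpha\Lambda^{10}$. The matrices $A_e$ and $B_e$ are of order $9$, with entries of modulus at most $3\alpha\Lambda^{10}$. Their norms are therefore at most $R$.

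A loose run whose marks have upper density $m$ has growth $\alpha\Lambda^{10m}$. By Lemma 4.1, for $\delta=1/c\le\delta_0$,

$$\Gamma=\Gamma^+=\alpha\Lambda^{\psi(\delta)}=c\,\Delta(1/c)\,\varphi(c).$$

Apply Theorem 3.1 with $c_k\equiv c$. By Proposition 2.1, the middle term of (3.2) is $c\,\Delta(1/c)\,\rho(c)$. Hence $\rho(c)=\varphi(c)$ for all $c\ge\max\{c^*,1/\delta_0\}$. □

The following cases show that the limit, the monotonicity and the computability implied by (1.3) can all fail.

**Corollary 4.1.** *Let $B\ge4$ be an integer. Each of the following holds, for all large $c$, for some rational, strongly regular quadratic program.*

*(a) $c\rho(c)=B^{\cos(\pi\log_{10}c)}$. Thus $c\rho(c)$ has no limit, and raising $c$ from $10^{2j-1}$ to $10^{2j}$ multiplies $\rho$ by $B^2/10$ for every large $j$.*

*(b) $c\rho(c)$ is a noncomputable constant. Thus $\rho(c)$ is noncomputable for every large rational $c$.*

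*(c) $c\rho(c)=B$ if $c$ is the index of a Turing machine that does not halt on empty input, and $c\rho(c)=1$ otherwise. For this one program, no algorithm estimates $\rho(c)$ within a factor less than $\sqrt B$ for all large integers $c$.*

*Proof.* In each case we verify condition (iii) of Theorem 4.1. The function in (a) is computable and continuous.

Let $Z$ be the set of positive integers that index nonhalting machines. For (b), take the constant $2-\sum_{i\ge1,\,i\notin Z}2^{-i}$, which is upper semicomputable and not computable.

In (c), the inequality $\varphi(c)<t$ holds exactly when $B/c<t$, or when $1/c<t$ and $c\notin Z$. The condition $c\notin Z$ can be verified in finite time whenever it is true. Either the approximations show that $c$ is not an integer, or they place $c$ within $1/2$ of the index of a machine that is seen to halt. Finally, an estimate of the stated quality would decide the halting problem for all but finitely many indices, which is impossible. □

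We finish with the superlinear regime $c_k\to\infty$. For a strictly complementary program (2.1), the formula for $T_c$ shows that the quantity (4.1) below equals $\|\nabla^2P\|$. This is an algebraic number when the data are rational.

**Theorem 4.2.** *For every upper semicomputable number $\beta>0$, there are a rational, strongly regular quadratic program and a number $c^*$ such that*

$$\sup_{y^0}\,\limsup_{k\to\infty}\big(c_0c_1\cdots c_{k-1}\,\|y^k-\bar y\|\big)^{1/k}=\beta \tag{4.1}$$

*for every penalty sequence with $c_k\ge c^*$ and $c_k\to\infty$.*

*Proof.* Choose a rational $\alpha$ with $\alpha\le\beta\le2\alpha$. Apply Lemma 4.1 with $\delta_0=1$ and the constant function $\psi=\log_2(\beta/\alpha)$. In line 1 of the program, replace $\delta$ by the constant $1$. The resulting system does not depend on its parameters.

With gain $\alpha$ on unmarked edges and $2^{10}\alpha$ on marked edges, it has $\Gamma=\Gamma^+=\beta$ for every sequence $(\delta_k)$. Since $\bar y=0$ and $\Delta(1/c_k)\to1$, Theorem 3.1 gives (4.1). □

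Taking a noncomputable $\beta$ in Theorem 4.2 shows that letting the penalty parameter tend to infinity does not restore a computable expression for the constant.
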